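# On the Range of Validity of Quadratic Models in Convex Optimization

Claude

*Autonomous unpublished manuscript*

Linear perturbations of convex problems in Euclidean $n$-space are considered, with data and solutions in the unit ball. We ask for the largest radius $\rho_n(\varepsilon)$ such that every problem has some ball of data, at least that large, on which its solution map is affine up to relative error $\varepsilon$. For large $n$ and small $\varepsilon$ we prove that $\log\log(1/\rho_n(\varepsilon))$ is of exact order $n\log(1/\varepsilon)$. This is a sharp quantitative form of Alexandrov's theorem. Good conditioning does not remove the double exponential: for a small absolute $\varepsilon$ and large $n$, there are smooth objectives with Hessian between $I$ and $2I$ for which the radius is at most $\exp(-\exp(c\sqrt n))$. The same upper bound follows for the Euclidean modulus of affine approximability of Lipschitz maps.

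*Keywords:* Conditioning, distance theorem, Alexandrov's theorem, quantitative differentiation, affine approximation

*2020 Mathematics Subject Classification:* 49K40, 26B25, 46B80

## 1. Introduction

For a well-conditioned convex quadratic form, the minimizer depends linearly on a linear perturbation of the objective. The condition number then describes perturbations of every size, and by the distance theorem of Zolezzi [16] it is the reciprocal of the distance to the ill-conditioned forms.

Alexandrov's theorem [1], see also [10], carries this picture to general convex problems in finite dimensions. At almost every datum the solution map is differentiable, so the problem behaves like a quadratic one, possibly with linear constraints. The infinite dimensional question was studied in [4], and the separable Banach spaces where a dense Gâteaux version holds have recently been characterized in [14]. These results are infinitesimal. Data have finite precision, and a quadratic model is informative only if it holds on a ball larger than the data error. One therefore wants to know how large a ball can be guaranteed, even when its center may be chosen freely.

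For Lipschitz maps this is the affine approximation problem of Bates, Johnson, Lindenstrauss, Preiss and Schechtman [3]. After work in [9] and [7], Hytönen and Naor [8] proved that a 1-Lipschitz map from an $n$-dimensional unit ball into a uniformly convex space is affine, up to relative error $\varepsilon\le 1/2$, on a ball of radius at least $\exp(-\varepsilon^{-Cn})$. Here $C$ depends on the target. For Hilbert space targets and fixed $\varepsilon$, the examples known to us force only a singly exponential decay in $n$. The gap is raised as an open problem in [7]. Solution maps of convex problems need not be continuous, but they are subdifferentials, so neither the positive results nor the examples apply to them directly.

We prove the following, for problems whose data and solutions lie in the Euclidean unit ball. The constants $C,\varepsilon_0,n_0$ are absolute.

- For $0<\varepsilon\le1$, every convex problem has a well-conditioned quadratic model, accurate to relative error $\varepsilon$, on a ball of radius at least $\exp(-(C/\varepsilon)^{n+2})$ (Theorem 3.3).
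- For $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, some convex problem has no affine approximation of that accuracy on any ball of radius $\exp(-\varepsilon^{-n/300})$ or more (Theorem 5.2).
- For $n\ge n_0$, some smooth objective with Hessian between $I$ and $2I$ has no affine approximation of accuracy $\varepsilon_0$ on any ball of radius $\exp(-\exp(\sqrt n/300))$ or more (Theorem 5.3).

The last two statements are the main results. The third rules out any bound of the form $\exp(-\mathrm{poly}(n))$ in the problem of [3] at accuracy $\varepsilon_0$, already for bi-Lipschitz gradient maps of Euclidean space.

Section 3 proves the first statement by combining known tools: the resolvent parametrization used in [10], contact sets as in the Alexandrov–Bakelman–Pucci estimate [5], and the $L^2$ case of Dorronsoro's inequality [6]. In Section 4 we add small bumps to a quadratic form at a very large number of scales, shaping each bump by the Hessian produced so far. The difficulty is to preserve the Hessian bounds at points which lie in a bump of every scale. Section 5 draws the conclusions.

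## 2. Basic Notions and Notations

We work in $E=\mathbb R^n$ with scalar product $\langle\cdot,\cdot\rangle$ and Euclidean norm $\|\cdot\|$. Balls $B(p,r)$ are closed, $B=B(0,1)$, and $|Z|$ is the Lebesgue measure of $Z$. Symmetric matrices are ordered as quadratic forms.

For a proper, lower semicontinuous convex function $f:E\to(-\infty,+\infty]$ put
$$m(p)=\operatorname{argmin}\{f(x)-\langle p,x\rangle:x\in E\}=\partial f^*(p),$$
where $f^*$ is the Fenchel conjugate. Let $\mathcal C_n$ be the class of those $f$ for which $\emptyset\ne m(p)\subset B$ whenever $p\in B$.

A ball $B(p,r)\subset B$ is called *$\varepsilon$-affine* for $f$ iff there is an affine map $\ell:E\to E$ such that
$$\|x-\ell(q)\|\le\varepsilon r\quad\text{for all } q\in B(p,r),\ x\in m(q).$$
Let $\rho(f,\varepsilon)$ be the supremum of the radii of such balls, and
$$\rho_n(\varepsilon)=\inf\{\rho(f,\varepsilon):f\in\mathcal C_n\}.$$

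If $Q(x)=\frac12\langle Lx,x\rangle$ with $L$ symmetric and positive definite, the solution map is $L^{-1}$. By [16, Proposition 3.2 and Theorem 3.3],
$$\operatorname{cond}(Q)=\|L^{-1}\|=1/\operatorname{dist}(Q,IC).\tag{1}$$
Here $IC$ is the set of ill-conditioned convex quadratic forms, and distances are taken in the operator norm.

## 3. Existence of a Quadratic Model

Let $f\in\mathcal C_n$. Setting $f=+\infty$ outside $B$ does not change $m$ on $B$, so we may assume that $v=f^*$ is finite and 1-Lipschitz. Consider
$$w(z)=\min_q\{v(q)+\tfrac12\|z-q\|^2\},\qquad G=\nabla w.$$
By Moreau's theorem [12, Section 31], $w$ is convex and differentiable, $G$ is 1-Lipschitz, and
$$x\in m(q)\iff x=G(q+x).\tag{2}$$
In that case the minimum defining $w(q+x)$ is attained at $q$. In particular $\|G\|\le1$. Almost everywhere, $DG$ is symmetric and $0\le DG\le I$.

Let $Z$ be the set of points $z=p+x_0$ with $\|p\|\le1/2$, $x_0\in m(p)$ and
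$$0\le v(q)-v(p)-\langle x_0,q-p\rangle\le2\|q-p\|^2,\quad q\in E.\tag{3}$$
It is a compact subset of $B(0,3/2)$. Condition (3) implies $m(p)=\{x_0\}$.

**Lemma 3.1.** $|Z|\ge4^{-n}|B|$.

**Proof.** Given $\|y\|\le1/4$, let $p$ maximize $v-2\|\cdot-y\|^2$. The upper bound in (3) holds with $x_0=4(p-y)$, which forces $\partial v(p)=\{x_0\}$. Hence $\|x_0\|\le1$, $\|p\|\le1/2$ and $z=p+x_0\in Z$. By (2), $y=z-\frac54G(z)$. Thus the 1-Lipschitz map $I-\frac54G$ sends $Z$ onto a set containing $B(0,1/4)$. □

**Lemma 3.2.** *Let $0<\eta\le1/2$ and $J=\lceil32n^216^n\eta^{-n-2}\rceil$. There are $z\in Z$, $t\in[2^{-J},1/2]$ and a symmetric matrix $A$ with $0\le A\le I$ such that*
$$\|G(z+h)-G(z)-Ah\|\le4\eta t\quad\text{if }\|h\|\le t/2.\tag{4}$$

**Proof.** Let $\zeta:E\to[0,1]$ be 1-Lipschitz, equal to 1 on $B(0,3)$ and to 0 outside $B(0,4)$. The map $F=\zeta G$ is 2-Lipschitz, so in the Hilbert–Schmidt norm $\int\|DF\|_{HS}^2\le4n\,4^n|B|$. Denote by $F_t(z)$ and $A_t(z)$ the means of $F$ and $DF$ over $B(z,t)$, and put
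$$e_t(z)=\frac1{t^2|B|}\int_B\|F(z+th)-F_t(z)-tA_t(z)h\|^2\,dh.$$

Let $\mu(\xi)$ be the mean of $e^{i\langle\xi,h\rangle}$ over $h\in B$. For fixed $h$, the vector inside the norm is obtained from $F$ by the Fourier multiplier
$$e^{it\langle\xi,h\rangle}-\mu(t\xi)(1+it\langle\xi,h\rangle).$$
Write $s=t\|\xi\|$. We have $|\mu|\le1$ and $|1-\mu(t\xi)|\le s^2/2$, and the divergence theorem gives $s|\mu(t\xi)|\le n$. So the multiplier has modulus at most $\min\{s^2,n+2\}$. Over $t=2^{-j}$, $j\ge1$, the sum of $\min\{s^2,(n+2)^2s^{-2}\}$ is at most $\frac83(n+2)\le8n$. By Plancherel's theorem,
$$\sum_{j\ge1}\int_E e_{2^{-j}}(z)\,dz\le32n^24^n|B|.$$

By Lemma 3.1 there are $z\in Z$ and $t=2^{-j}$, $1\le j\le J$, with $e_t(z)\le\eta^{n+2}$. On $B(z,t)$ we have $F=G$, so $A=A_t(z)$ is symmetric and $0\le A\le I$. The map $h\mapsto G(z+h)-F_t(z)-Ah$ is 1-Lipschitz. If its norm exceeded $2\eta t$ at a point of $B(0,t/2)$, it would exceed $\eta t$ on a ball of radius $\eta t$ inside $B(0,t)$. This would give $e_t(z)>\eta^{n+2}$. Subtracting its value at $h=0$ we obtain (4). □

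**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $n\ge1$, $f\in\mathcal C_n$ and $0<\varepsilon\le1$. There are a ball $B(p,r)\subset B$ with $m(p)=\{x_0\}$ and*
$$r\ge\exp(-(C/\varepsilon)^{n+2}),$$
*and a symmetric positive definite $L$ with $\|L^{-1}\|\le10$, such that*
$$\|x-x_0-L^{-1}(q-p)\|\le\varepsilon r\quad\text{for all } q\in B(p,r),\ x\in m(q).\tag{5}$$

**Proof.** Apply Lemma 3.2 with $\eta=\varepsilon/1440$, and write $z=p+x_0$ as in (3). Testing the definition of $w(z+h)$ at $q=p+h/5$ gives
$$w(z+h)-w(z)-\langle x_0,h\rangle\le\tfrac25\|h\|^2.$$
For $\|h\|=t/2$, integration of (4) shows that the left side is at least $\frac12\langle Ah,h\rangle-8\eta\|h\|^2$. Hence $A\le\frac9{10}I$.

Put $r=t/18$, and let $q\in B(p,r)$ and $x\in m(q)$. For every unit vector $e$, convexity and (3) yield
$$r\langle x-x_0,e\rangle\le v(q+re)-v(q)-r\langle x_0,e\rangle\le8r^2.$$
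Thus $h=q-p+x-x_0$ has norm at most $9r=t/2$. By (2) and (4),
$$\|(I-A)(x-x_0)-A(q-p)\|\le72\eta r.$$
Since $\|(I-A)^{-1}\|\le10$, inequality (5) holds with $L^{-1}=(I-A)^{-1}A+\frac\varepsilon2I$. Finally, $r\ge2^{-J}/18$. □

By (1) and (5), the form $Q(x)=\frac12\langle Lx,x\rangle$ satisfies a distance theorem at the finite scale $r$:
$$\Big|\sup\Big\{\frac{\|x-x_0\|}r:q\in B(p,r),\ x\in m(q)\Big\}-\frac1{\operatorname{dist}(Q,IC)}\Big|\le\varepsilon.$$

## 4. A Construction at Many Scales

The Hessian of a radial bump is a multiple of the identity plus a matrix of rank one. The first term acts on all $n$ eigenvalues. We need a bump for which the second term is at most $K$ times the first, up to an error exponentially small in $K$. Its tail is a power function, like the radial barriers of elliptic theory [5].

**Lemma 4.1.** *There is an absolute constant $C_0\ge1$ with the following property. For $K\ge1$ and $R\ge e^4$ there are $C^\infty$ functions $U,a,\kappa$ on $E$, vanishing for $\|y\|\ge R$, such that, with $\hat y=y/\|y\|$,*
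$$\nabla U(y)=-a(y)y,\qquad D^2U(y)=-a(y)I+\kappa(y)\,\hat y\otimes\hat y;\tag{6}$$
$$0\le a\le1,\quad a=1\text{ and }\kappa=0\text{ on }B,\quad a(y)\|y\|\le3,\quad0\le U\le3R;\tag{7}$$
$$0\le\kappa\le Ka+C_0R^{-K/2};\tag{8}$$
$$\kappa,\ \|\nabla a\|,\ \|D^2U\|,\ \|D^3U\|\le C_0.\tag{9}$$

**Proof.** Fix a smooth nonincreasing $\chi$, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Put
$$\alpha(\tau)=\int_0^\infty Ke^{-Ks}\chi(\tau-s)\,ds,\qquad\beta(\tau)=\alpha(\tau)\chi(\tau+1-\log R).$$
Both functions are nonincreasing and equal to 1 for $\tau\le0$. Their first two derivatives are bounded independently of $K$ and $R$. Moreover $\alpha'=K(\chi-\alpha)\ge-K\alpha$, and $\alpha(\tau)\le e^{-K(\tau-1)}$ for $\tau\ge1$. Hence $e^\tau\beta(\tau)\le e$ and
$$0\le-\beta'\le K\beta+e^{-K(\log R-2)}\sup|\chi'|.$$
Take $a(y)=\beta(\log\|y\|)$, $\kappa(y)=-\beta'(\log\|y\|)$ and $U(y)=\int_{\|y\|}^\infty t\beta(\log t)\,dt$. Then (6)–(8) hold. For (9), note that $D^2U=-I$ on $B$, while outside $B$ the derivatives of $\log\|y\|$ and $\hat y$ have norm at most 1. □

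We carry out two constructions together.

*Case I.* A symmetric matrix $A$ is *admissible* iff $I+A$ is positive definite. For $\sigma=\pm1$ put
$$g(A)=P_\sigma(A)=I+A,\qquad K=n/16,\qquad N=\lfloor R^{K/2}/8\rfloor.$$

*Case II.* $A$ is *admissible* iff both $I+A$ and $I-A$ are positive definite. Put
$$g(A)=\tfrac12(I-A^2),\quad P_\sigma(A)=g(A)(I-\tfrac\sigma2A)^{-1},\quad K=\sqrt n,\quad N=\lfloor e^{\sqrt n/200}\rfloor.$$

In both cases $\frac12g\le P_\sigma\le2g$ and $N\le R^{K/2}$. If $A$ is admissible and $\pm(A'-A)\le\tau g(A)$ with $0\le\tau<1$, then $A'$ is admissible and
$$(1-\tau)X(A)\le X(A')\le(1+\tau)X(A)\quad\text{for }X=g,\ P_\sigma.\tag{10}$$
This is clear in Case I. In Case II we have $g(A)\le I\pm A$, so (10) holds for $X(A)=I\pm A$. It passes to $g$ and $P_\sigma$, whose inverses are fixed positive combinations of $(I+A)^{-1}$ and $(I-A)^{-1}$.

We fix a sufficiently small absolute constant $\delta>0$, and then sufficiently large absolute constants $R_0$ and $n_0$. All constants implied by $O(\cdot)$ are absolute and independent of these choices. Let $R\ge R_0$, $n\ge n_0$ and $r_k=R^{-4k}$.

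Starting from $u_0=s_0=0$, we shall define smooth, compactly supported functions $u_k,s_k$ for $k\le N$. The function $s_k$ serves only to choose signs in Case II. Write
$$A_k(x)=D^2u_k(x),\qquad g_k(x)=g(A_k(x)),\qquad|h|_{k,x}=\langle g_k(x)h,h\rangle^{1/2}.$$
Two properties will hold at every $x\in E$.

**(a$_k$)** $A_k(x)$ is admissible, and for all $h,h'\in E$
$$|D^3u_k(x)[h,h',h']|\le r_k^{-1}|h|_{k,x}|h'|_{k,x}^2,\qquad|Ds_k(x)h|\le r_k^{-1}|h|_{k,x}.$$

**(b$_k$)** In Case I, $\det g_k(x)\ge1/2$. In Case II, at least $n/2$ eigenvalues of $g_k(x)$ are at least $1/100$.

Both hold for $k=0$. The first is a form of self-concordance [11], and it has the usual consequence.

**Lemma 4.2.** *Assume* (a$_k$). *If $|y-x|_{k,x}\le R^3r_{k+1}$, then*
$$\pm(A_k(y)-A_k(x))\le\delta^2g_k(x),\qquad|s_k(y)-s_k(x)|\le\delta^2.$$

**Proof.** Note that $R^3r_{k+1}=r_k/R$. Move along the segment from $x$ to $y$. As long as $g_k\le2g_k(x)$, integration of (a$_k$) gives both estimates with the constant $3/R\le\delta^2$. By (10) we then have $g_k\le(1+\delta^2)g_k(x)$. By continuity the estimates persist up to $y$. □

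Next we place the bumps. Their supports are ellipsoids which may be very eccentric. They must be disjoint, and yet their central parts must come close to every point of $B$. This is an independent transversal problem, as in [2]. We solve it by a continuous version of the counting argument of [13], [15].

**Lemma 4.3.** *Assume* (a$_k$) *and* (b$_k$), *and put $r=r_{k+1}$. There is a finite set $Z_k\subset E$ such that:*

(i) *the ellipsoids $\mathcal E(z)=\{x:|x-z|_{k,z}\le2Rr\}$, $z\in Z_k$, are pairwise disjoint;*

(ii) *for every $x\in B$ there are $z\in Z_k$ and $x'\in E$ with $\|x-x'\|\le6R^3r$ and $|x'-z|_{k,z}\le3r/10$.*

**Proof.** Define
$$\Gamma(x)=R^{-6}I\ \text{ in Case I},\qquad\Gamma(x)=\big(R^6I+\tfrac1{400}g_k(x)^{-1}\big)^{-1}\ \text{ in Case II},$$
and $V(x)=\{x+h:\langle\Gamma(x)h,h\rangle\le r^2\}$. In Case II we have $g_k\le I/2$, hence $g_k\le R^6\Gamma$. So Lemma 4.2 applies to every $y\in V(x)$, and both $g_k$ and $\Gamma$ stay within factors $1\pm\delta^2$ of their values at $x$.

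Choose a maximal disjoint family $V_i=V(x_i)$ with $x_i\in B$. It is finite, since $V(x)\supset B(x,R^3r)$.

Say that $z$ and $z'$ *conflict* if $\mathcal E(z)$ meets $\mathcal E(z')$. Comparing the metrics at a common point by Lemma 4.2, we see that $z'$ then belongs to
$$W(z)=\{x:|x-z|_{k,z}\le5Rr\}.$$
We claim that $|V_j|\ge4|W(z)|$ whenever $V_j$ meets $W(z)$. In Case I, (b$_k$) gives $|V_j|/|W(z)|\ge(R^2/5)^n/\sqrt2$. In Case II, comparison at a common point gives $\Gamma(x_j)\le2\Gamma(z)$. Hence, by (b$_k$),
$$\frac{|V_j|}{|W(z)|}\ge(50R^2)^{-n/2}\det\big(R^6g_k(z)+\tfrac1{400}I\big)^{1/2}\ge(R/10^4)^{n/2}.$$
This proves the claim.

Pick $z_i\in V_i$ independently and uniformly. Since the $V_j$ are disjoint, the claim implies that for each $i$
$$\sum_{j\ne i}\Pr(z_i\text{ and }z_j\text{ conflict})\le1/4.$$
For a set $J$ of indices, let $\pi(J)$ be the probability that no two points $z_j$, $j\in J$, conflict. We show by induction on the size of $J$ that $\pi(J\cup\{i\})\ge\pi(J)/2$ for $i\notin J$. By independence,
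$$\pi(J\cup\{i\})\ge\pi(J)-\sum_{j\in J}\Pr(z_i\text{ and }z_j\text{ conflict})\,\pi(J\setminus\{j\}),$$
and the induction hypothesis gives $\pi(J\setminus\{j\})\le2\pi(J)$, as required. So some choice has no conflicts. Call it $Z_k$. It satisfies (i).

Given $x\in B$, maximality shows that $V(x)$ meets some $V_i$. Let $z=z_i$ and $h=x-z$. In Case I, $\|h\|\le3R^3r$ and we take $x'=z$. In Case II, $\Gamma(z)\le2\Gamma(x)$ and $\Gamma(z)\le2\Gamma(x_i)$, so $\langle\Gamma(z)h,h\rangle\le36r^2$. Write $h=h_1+h_2$, where
$$h_1=R^6\Gamma(z)h,\qquad h_2=\tfrac1{400}g_k(z)^{-1}\Gamma(z)h.$$
Then $R^{-6}\|h_1\|^2+400|h_2|_{k,z}^2=\langle\Gamma(z)h,h\rangle$. Thus $x'=z+h_2$ satisfies (ii). □

We can now define the step from $k$ to $k+1$. Let $z\in Z_k$. In Case I put $\sigma_z=-1$. In Case II put $\sigma_z=-1$ if $s_k(z)\ge0$, and $\sigma_z=1$ otherwise. With $r=r_{k+1}$, set
$$P_z=P_{\sigma_z}(A_k(z)),\qquad y_z(x)=P_z^{1/2}(x-z)/r,$$
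$$u_{k+1}=u_k+\delta r^2\sum_{z\in Z_k}\sigma_z\,U\circ y_z,\qquad s_{k+1}=s_k+\delta\sum_{z\in Z_k}\sigma_z\,a\circ y_z.\tag{11}$$
The terms indexed by $z$ are supported in $\mathcal E(z)$, so at most one is present at any point.

By (6)–(10) and Lemma 4.2, at each $x$ the step has the form
$$A_{k+1}=A_k-\sigma dP+\sigma\omega\Pi,\qquad s_{k+1}=s_k+\sigma d.\tag{12}$$
Here $\sigma=\pm1$, the matrix $\Pi$ has rank at most one, $0\le\Pi\le P$, and
$$0\le d\le\delta,\qquad0\le\omega\le\min\{C_0\delta,\ Kd+R^{-K/2}\},\tag{13}$$
$$(1-2\delta^2)P_\sigma(A_k(x))\le P\le(1+2\delta^2)P_\sigma(A_k(x))\le3g_k(x).\tag{14}$$
Indeed, for $x\in\mathcal E(z)$ take $\sigma=\sigma_z$, $P=P_z$, $d=\delta a(y_z(x))$ and $\omega=\delta\kappa(y_z(x))$. Elsewhere take $d=\omega=0$.

**Lemma 4.4.** *The functions* (11) *satisfy* (a$_{k+1}$), *and $\frac12g_k\le g_{k+1}\le2g_k$ everywhere.*

**Proof.** By (9) and (14), $\pm(A_{k+1}-A_k)\le3C_0\delta g_k$. So (10) gives admissibility and the comparison of the metrics. Also,
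$$|D^3u_{k+1}(x)[h,h',h']|\le r_{k+1}^{-1}(R^{-4}+3^{3/2}C_0\delta)\,|h|_{k,x}|h'|_{k,x}^2.$$
Passing to the metric $g_{k+1}$ costs a factor $2^{3/2}$, and $2^{3/2}(R^{-4}+3^{3/2}C_0\delta)\le1$. The bound on $Ds_{k+1}$ follows in the same way from $\|\nabla a\|\le C_0$. □

The key point is that the metric does not degenerate within $N$ steps.

**Proposition 4.5.** *If the first $k\le N$ steps have been performed, then* (b$_k$) *holds.*

**Proof.** *Case I.* Fix $x$ and $j<k$. By (12) and (14),
$$g_{j+1}\ge(1+d/2)g_j-\omega\Pi,\qquad0\le\Pi\le2g_j.$$
Since $\Pi$ has rank at most one, $\det g_{j+1}\ge(1+d/2)^n(1-2\omega)\det g_j$. By (13) and $K=n/16$,
$$\log\det g_{j+1}-\log\det g_j\ge nd/4-4\omega\ge-4R^{-K/2}.$$
Summing over $j$ gives $\log\det g_k\ge-1/2$, hence (b$_k$).

*Case II.* First, $|s_j|\le2\delta$ everywhere, by induction on $j$. Indeed, if $s_j(z)\ge0$, then on $\mathcal E(z)$ Lemma 4.2 gives $-\delta^2-\delta\le s_{j+1}\le s_j$. The other sign is symmetric.

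Fix $x$, and let $\lambda_1^j\le\dots\le\lambda_n^j$ be the eigenvalues of $A_j(x)$. Put
$$b(\lambda)=\log\frac{1+\lambda}{1-\lambda},\qquad c_i^j=b(\lambda_i^j)+s_j(x).$$
Then $b'=1/g$ and $c_i^0=0$. Let $\sigma_j,d_j,\omega_j$ be the quantities in (12) for the step from $j$ to $j+1$. We claim that
$$c_i^{j+1}=c_i^j-d_j\Big(\frac{\lambda_i^j}{2-\sigma_j\lambda_i^j}+O(\delta)\Big)+e_i^j,\qquad\sum_{i=1}^n|e_i^j|\le16\omega_j.\tag{15}$$

To prove this, omit the index $j$ and consider first $A'=A-\sigma dP$, with ordered eigenvalues $\lambda_i'$. By (14), $A'$ lies between the two matrices $A-\sigma d(1\pm2\delta^2)P_\sigma(A)$. The scalar function $\lambda\mapsto\lambda-tP_\sigma(\lambda)$ is increasing on $[-1,1]$ for $|t|\le2\delta$. Monotonicity of ordered eigenvalues therefore gives
$$\lambda_i'=\lambda_i-\sigma d(1+O(\delta^2))P_\sigma(\lambda_i).$$
By the scalar case of (10), $g$ varies by a factor $1+O(\delta)$ between $\lambda_i$ and $\lambda_i'$. Hence
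$$b(\lambda_i')-b(\lambda_i)=-\frac{2\sigma d}{2-\sigma\lambda_i}+O(\delta d).$$
Adding the increment $\sigma d$ of $s$ gives the middle term of (15).

Now add $\sigma\omega\Pi$ to $A'$, and let $e_i$ be the resulting change of $b$ at the $i$-th eigenvalue. All the $e_i$ have the same sign. Their sum is the change in $\log\det(I+\cdot)-\log\det(I-\cdot)$. Since $\Pi$ has rank at most one and $\Pi\le3g(A)\le4(I\pm A')$, each logarithm changes by at most $8\omega$. This proves (15).

If $|c_i^j|\ge2$, then $\lambda_i^j$ has the sign of $c_i^j$ and $|\lambda_i^j|\ge0.7$. In that case (15) yields
$$|c_i^{j+1}|\le|c_i^j|-d_j/5+|e_i^j|.\tag{16}$$
Without this assumption, (16) holds with $3\delta$ added to the right side.

Suppose that $\nu\ge1$ indices satisfy $|c_i^k|\ge4$. For each of them, let $t_i<k$ be the last $j$ with $|c_i^j|<2$, and put $T_i=\sum_{j=t_i}^{k-1}d_j$. Summing (16), with the extra $3\delta$ at $j=t_i$, we obtain
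$$\sum_{j=t_i}^{k-1}|e_i^j|\ge(1+T_i)/5.$$
Relabel these indices as $1,\dots,\nu$ so that $t_1\ge\dots\ge t_\nu$. Put $S_0=0$ and $S_i=\sum_{l\le i}(1+T_l)$. The intervals $[t_l,k)$, $l\le i$, all lie in $[t_i,k)$. So (13), (15) and $N\le R^{K/2}$ give
$$S_i\le80\sum_{j=t_i}^{k-1}\omega_j\le80K(1+T_i)=80K(S_i-S_{i-1}).$$
Thus $S_i\ge e^{1/(80K)}S_{i-1}$. Since $S_1\ge1$ and $T_\nu\le N$,
$$e^{(\nu-1)/(80K)}\le S_\nu\le80K(1+N).$$
With the values of $K$ and $N$, this implies for $n\ge n_0$
$$\nu\le1+\tfrac25n+80\sqrt n\,\log(160\sqrt n)\le n/2.$$
Every other index has $|b(\lambda_i^k)|\le5$, hence $g(\lambda_i^k)\ge1/(2\cosh^2(5/2))>1/100$. □

Lemmas 4.3 and 4.4 and Proposition 4.5 complete the induction. We put $u=u_N$.

## 5. Problems without Quadratic Models of Moderate Radius

We first check that the bumps of each scale are not cancelled by those of the other scales.

**Proposition 5.1.** *In both cases, if $B(p,\rho)\subset B$, $\rho\ge e^{-N}$ and $\ell:E\to E$ is affine, then*
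$$\sup_{B(p,\rho)}\|\nabla u-\ell\|>4R^{-8}\rho.$$

**Proof.** Since $N\ge2$, we have $7R^3r_N\le e^{-N}$. So there is $k$ with $0\le k<N$ such that $r=r_{k+1}$ satisfies
$$7R^3r\le\rho<7R^7r.\tag{17}$$
Apply Lemma 4.3 (ii) to $p$, obtaining $z$ and $x'$. Then $\|y_z(x')\|\le1/2$. By (b$_k$), the matrix $P_z$ has an eigenvalue at least $1/200$. Hence there is $h$ with $\langle P_zh,h\rangle=1$ and $\|h\|\le15$.

Move $x'$ by a multiple $\tau rh$, $|\tau|\le1/2$, to a point $x_0$ such that $y_0=y_z(x_0)$ is orthogonal to the unit vector $P_z^{1/2}h$. Then $\|y_0\|\le1/2$. The points
$$x_t=x_0+trh,\qquad0\le t\le6,$$
lie in $B(p,\rho)\cap\mathcal E(z)$, and $y_z(x_t)=y_0+tP_z^{1/2}h$. For a map $F:E\to E$ put
$$\Lambda(F)=\langle11F(x_0)-12F(x_{1/2})+F(x_6),h\rangle.$$
This functional vanishes on affine maps. We estimate three contributions to $\Lambda(\nabla u)$.

*The current scale.* By (6),
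$$\langle\nabla(u_{k+1}-u_k)(x_t),h\rangle=-\sigma_z\delta r\,t\,a(y_z(x_t)).$$
By (7), $t\,a(y_z(x_t))$ equals $1/2$ at $t=1/2$ and is at most 3 at $t=6$. Hence $|\Lambda(\nabla u_{k+1}-\nabla u_k)|\ge3\delta r$.

*The earlier scales.* By Lemma 4.2, $|\langle(A_k(x_t)-A_k(z))h,h\rangle|\le2\delta^2$. Subtracting the affine map $x\mapsto\nabla u_k(x_0)+A_k(z)(x-x_0)$ and integrating, we get $|\Lambda(\nabla u_k)|\le24\delta^2r$.

*The later scales.* For $k<j<N$, Lemmas 4.2 and 4.4 give $|h|_{j,x_t}^2\le4\cdot2^{j-k}$. By (7) and (14),
$$|\langle\nabla(u_{j+1}-u_j)(x_t),h\rangle|\le3\sqrt3\,\delta r_{j+1}|h|_{j,x_t}\le11\delta r(2R^{-4})^{j-k}.$$
Hence $|\Lambda(\nabla u-\nabla u_{k+1})|\le1100R^{-4}\delta r$.

Together these give $|\Lambda(\nabla u-\ell)|\ge2\delta r$. On the other hand, $|\Lambda(F)|\le360\sup_{B(p,\rho)}\|F\|$. By (17), the supremum in the statement is at least $\delta\rho/(1260R^7)$, which exceeds $4R^{-8}\rho$ for $R\ge R_0$. □

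Put $\varepsilon_0=R_0^{-8}$. The main results follow.

**Theorem 5.2.** *Let $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$. There is a $C^\infty$ function $f\in\mathcal C_n$, with positive definite Hessian, for which no ball of radius at least $\exp(-\varepsilon^{-n/300})$ is $\varepsilon$-affine. Consequently*
$$\frac n{300}\log\frac1\varepsilon\ \le\ \log\log\frac1{\rho_n(\varepsilon)}\ \le\ (n+2)\log\frac C\varepsilon.$$

**Proof.** Use Case I with $R=\varepsilon^{-1/8}$, and put
$$v(p)=\tfrac14\|p\|^2+\tfrac12u(p),\qquad f=v^*.$$
The function $v$ is smooth, has positive definite Hessian, and equals $\frac14\|p\|^2$ outside a compact set. So $f$ is smooth with positive definite Hessian, and $m=\nabla v$.

By (7) and (11), $|u|\le3\delta R\sum_{k\ge1}r_k^2\le1/4$. For $p\in B$, convexity gives
$$\|\nabla v(p)\|\le\max_{\|e\|=1}\,(v(p+e)-v(p))\le1.$$
Thus $f\in\mathcal C_n$. By Proposition 5.1, no ball of radius at least $e^{-N}$ is $\varepsilon$-affine. Here $N=\lfloor\varepsilon^{-n/256}/8\rfloor\ge\varepsilon^{-n/300}$ for $n\ge n_0$. The right-hand inequality in the statement follows from Theorem 3.3. □

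**Theorem 5.3.** *Let $n\ge n_0$. There is a $C^\infty$ function $f\in\mathcal C_n$ with*
$$I\le D^2f(x)\le2I,\qquad x\in E,$$
*for which no ball of radius at least $\exp(-\exp(\sqrt n/300))$ is $\varepsilon_0$-affine.*

**Proof.** Use Case II with $R=R_0$, and put
$$v(p)=\tfrac38\|p\|^2+\tfrac14u(p),\qquad f=v^*.$$
By admissibility, $\frac12I\le D^2v\le I$. So $f$ is smooth, $I\le D^2f\le2I$ and $m=\nabla v$.

All the matrices $P_z$ are at most $I$, hence $\|\nabla u\|\le3\delta\sum_{k\ge1}r_k\le1$. Thus $m(B)\subset B$. Proposition 5.1 gives the conclusion, since $N\ge e^{\sqrt n/300}$ for $n\ge n_0$. □

In Theorem 5.3 the condition number is at most 1 at every datum. By (1), every infinitesimal quadratic model lies at distance at least 1 from ill-conditioning. Even so, none of these models is accurate to $\varepsilon_0$ on a ball of more than doubly exponentially small radius.

Finally, let $r_n(\varepsilon)$ be the Euclidean modulus of affine approximability of [3], [9]. It is the supremum of those $r$ such that every 1-Lipschitz map $B\to\ell_2$ is uniformly within $\varepsilon\rho$ of an affine map on some ball in $B$ of radius $\rho\ge r$.

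**Corollary 5.4.** *If $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$, then*
$$r_n(\varepsilon)\le\exp(-\exp(\sqrt n/300)).$$

**Proof.** The solution map in Theorem 5.3 is 1-Lipschitz, with values in $E\subset\ell_2$. Composing an affine approximation with the orthogonal projection onto $E$ does not increase its error. □

Theorem 5.2 determines the order of the double logarithm for the whole class $\mathcal C_n$. For the well-conditioned objectives of Theorem 5.3, and for $r_n(\varepsilon_0)$, our results and [8] place it between constant multiples of $\sqrt n$ and $n$. We have not determined its exact order in these two cases.

## References

[1] A. D. Alexandrov: Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it, *Leningrad State Univ. Annals, Math. Ser.* 6 (1939) 3–35.

[2] N. Alon: The linear arboricity of graphs, *Israel J. Math.* 62 (1988) 311–325.

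[3] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman: Affine approximation of Lipschitz functions and nonlinear quotients, *Geom. Funct. Anal.* 9 (1999) 1092–1127.

[4] J. M. Borwein, D. Noll: Second order differentiability of convex functions in Banach spaces, *Trans. Amer. Math. Soc.* 342 (1994) 43–81.

[5] L. A. Caffarelli, X. Cabré: *Fully Nonlinear Elliptic Equations*, Amer. Math. Soc. (1995).

[6] J. R. Dorronsoro: A characterization of potential spaces, *Proc. Amer. Math. Soc.* 95 (1985) 21–31.

[7] T. Hytönen, S. Li, A. Naor: Quantitative affine approximation for UMD targets, *Discrete Analysis* (2016), paper 6.

[8] T. Hytönen, A. Naor: Heat flow and quantitative differentiation, *J. Eur. Math. Soc.* 21 (2019) 3415–3466.

[9] S. Li, A. Naor: Discretization and affine approximation in high dimensions, *Israel J. Math.* 197 (2013) 107–129.

[10] F. Mignot: Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.* 22 (1976) 130–185.

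[11] Y. Nesterov, A. Nemirovskii: *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM (1994).

[12] R. T. Rockafellar: *Convex Analysis*, Princeton Univ. Press (1970).

[13] M. Rosenfeld: Another approach to non-repetitive colorings of graphs of bounded degree, *Electron. J. Combin.* 27 (2020), P3.43.

[14] Z. Wang: Second-order differentiability of convex functions in infinite dimensions, arXiv:2612.00623 (2026).

[15] I. M. Wanless, D. R. Wood: A general framework for hypergraph coloring, *SIAM J. Discrete Math.* 36 (2022) 1663–1677.

[16] T. Zolezzi: On the distance theorem in quadratic optimization, *J. Convex Anal.* 9 (2002) 693–700.
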